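\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\PPV}{\mathrm{PPV}}
\newcommand{\hT}{\widehat{\mathrm{TPR}}}
\newcommand{\hF}{\widehat{\mathrm{FPR}}}
\newcommand{\hP}{\widehat{\mathrm{PPV}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hb}{\hat\beta}

\title{A Short Consistency Proof for Linear Biomarker Combination Rules
under a Predictive Value Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening rule should detect as many cases as possible while keeping its
positive predictive value above a level $\alpha$. Osom et al.\ (2026) estimate
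the best such linear rule by smoothed optimization and state that the estimator
is consistent. We derive all three of their conclusions, with almost sure
convergence, from one short argument that uses only the strong law of large
numbers, Slutsky's lemma and compactness of the sphere. For the Lagrangian form
of the estimator, which is the one they compute, the argument covers every
attainable $\alpha$ except the largest. For the constrained form it covers all
but countably many $\alpha$. Counterexamples show that exceptions are
unavoidable: with no restriction on $\alpha$, the original statement is false.
A vanishing relaxation of the constraint removes all exceptions.
\end{abstract}

\section{Introduction}

In screening for a rare disease, the true positive rate (TPR) measures the
benefit of a rule, and the positive predictive value (PPV) determines how many
patients must be worked up for each case found. \citet{meisner} constructed
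linear biomarker combinations by maximizing a smoothed TPR under a bound on the
false positive rate (FPR). \citet{osom} constrained the PPV instead. Their
Theorem~1 states that the resulting estimator, called DOOLR, asymptotically
attains the optimal TPR, respects the constraint, and recovers the optimal
coefficients.

The existing arguments for results of this kind go through a uniform law of
large numbers. \citet{osom} quote Lemma~2 of \citet{meisner}, which rests on
Vapnik--Chervonenkis theory, and then apply an M-estimation theorem. Their proof
also has gaps. Part (c) treats the estimator as an unconstrained maximizer, part
(a) depends on part (c), and part (b) uses uniform convergence of a ratio whose
denominator can vanish. The closest complete argument we know is that of
\citet[Theorems~3.4 and~3.5]{pena} for smoothed chance constraints, which
follows \citet{pagnoncelli}. It controls sampling error and smoothing error by
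two separate uniform convergence theorems and then examines cluster points,
assuming that an optimum is a limit of strictly feasible points.

In this paper, we dispense with uniform convergence. A smoothed empirical rate
is the probability that the score of a randomly drawn observation, plus a little
normal noise, is positive. Slutsky's lemma therefore handles the sampling, the
smoothing and the estimated coefficients in a single step. Passing to the limit
in the inequality that defines the estimator shows that each of its limit points
is optimal, and the three conclusions follow. We do not prove the original
statement for every PPV level, because it is false in that generality. We give
an explicit condition on the level, and counterexamples when it fails.

The ingredients are classical. Almost sure weak convergence of empirical
distributions is due to \citet{varadarajan}, and its use for half-space
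probabilities goes back at least to \citet{rao}. Our treatment of the
constrained form adapts the cluster point argument cited above. Our treatment of
the Lagrangian form is a limiting version of the sufficiency argument of
\citet{everett}, with Slater's condition bounding the multiplier in the usual
way.

Section~\ref{sec:method} defines the problem and the estimator.
Section~\ref{sec:theory} states the theorem, Section~\ref{sec:examples} presents
the counterexamples, and Section~\ref{sec:discussion} concludes. The entire
proof of the theorem is in Appendix~A. Appendices~B and~C treat two variants and
verify the counterexamples.

\section{Methodology}\label{sec:method}

\subsection{The PPV-constrained problem}

Let $D\in\{0,1\}$ be disease status and $X\in\R^p$ the biomarkers, and put
$\X=(1,X)$. The prevalence $p_1\in(0,1)$ is known, $\gamma=p_1/(1-p_1)$, and the
level $\alpha\in(0,1)$ is fixed. A nonzero vector $\beta=(\beta_0,\beta_1)$
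defines the rule $\{\X^T\beta>0\}$, with
\[
\TPR(\beta)=\pr(\X^T\beta>0\mid D=1),\qquad
\FPR(\beta)=\pr(\X^T\beta>0\mid D=0).
\]
When the denominator is positive, $\PPV=\gamma\TPR/(\gamma\TPR+\FPR)$. We
express the constraint through
\begin{equation}\label{eq:G}
G:=\gamma(1-\alpha)\TPR-\alpha\FPR=(\gamma\TPR+\FPR)(\PPV-\alpha),
\end{equation}
where the second equality holds wherever the PPV is defined. Call $\beta$
\emph{feasible} if $\PPV(\beta)\ge\alpha$. Equivalently, $\TPR(\beta)>0$ and
$G(\beta)\ge0$. With $\sup\emptyset=0$, the optimal value and its right limit
are
\[
v(\alpha)=\sup\{\TPR(\beta):\PPV(\beta)\ge\alpha\},\qquad
v(\alpha+)=\sup\{\TPR(\beta):\PPV(\beta)>\alpha\}.
\]
Following the conditions and proofs of \citet{osom}, we work on
$\Omega=\{\beta:\|\beta_1\|=1\}$ and take as given an optimal rule
$\beta^*\in\Omega$. Thus $\beta^*$ is feasible and $\TPR(\beta^*)=v(\alpha)>0$.

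\subsection{Estimation of the optimal linear rule}

From $n_1$ cases $X_{1i}$ and $n_0$ controls $X_{0j}$, with $n=n_0+n_1$, form
\[
\hT_h(\beta)=\frac1{n_1}\sum_{i=1}^{n_1}\Phi\Big(\frac{\X_{1i}^T\beta}{h}\Big),
\qquad
\hF_h(\beta)=\frac1{n_0}\sum_{j=1}^{n_0}\Phi\Big(\frac{\X_{0j}^T\beta}{h}\Big).
\]
Here $\Phi$ is the standard normal distribution function, and the bandwidth
$h>0$ may depend on the data. The subscript $h=0$ denotes the unsmoothed rates,
in which $\Phi(x/h)$ is replaced by the indicator of $x>0$. Substituting these
rates into $G$ and $\PPV$ gives $\hG_h$ and $\hP_h$.

\citet[Section~2.2.1]{osom} describe their estimator $\hb$ in two ways. The
problem is not convex, so the descriptions need not agree, and we treat both. In
each, $\hb\in\Omega$, and $o(1)$ is a term that tends to zero almost surely.
\begin{itemize}
\item[(L)] \emph{Lagrangian form.} For some data-dependent $\hat\lambda\ge0$,
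\[
\hT_h(\hb)+\hat\lambda\hG_h(\hb)\ge
\sup_{\beta\in\Omega}\{\hT_h(\beta)+\hat\lambda\hG_h(\beta)\}-o(1),
\qquad \hP_0(\hb)=\alpha+o(1).
\]
\item[(C)] \emph{Constrained form} (their display (4)).
\[
\hG_h(\hb)\ge0,\qquad
\hT_h(\hb)\ge\sup\{\hT_h(\beta):\beta\in\Omega,\ \hG_h(\beta)\ge0\}-o(1).
\]
\end{itemize}
Exact solutions are the special case in which the $o(1)$ terms vanish. We allow
these terms because a supremum need not be attained and the step function
$\hP_0$ need not take the value $\alpha$. As in the original theorem, the
estimator is presumed to exist for all large $n$.

\section{Theoretical properties}\label{sec:theory}

Of conditions (A1)--(A5) in \citet{osom} we use only three, and we keep their
labels.
\begin{itemize}
\item[(A1)] Both $n_0$ and $n_1$ tend to infinity.
\item[(A2)] For $d=0,1$, the sequence $X_{d1},X_{d2},\dots$ is i.i.d.\ from the
distribution $F_d$ of $X$ given $D=d$.
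\item[(A4)] Under $F_0$ and $F_1$, the projections $X^T\beta_1$ with
$\|\beta_1\|=1$ have uniformly Lipschitz distribution functions and quantile
functions.
\end{itemize}
Condition (A4) enters the proof in two ways. First, $\X^T\beta$ has no atom at
zero for any $\beta\ne0$. Second, $X$ is bounded, so each constant rule
($\beta_1=0$) agrees almost surely with infinitely many rules in $\Omega$.
Consequently $v(\alpha)$ and $v(\alpha+)$ may be computed over $\Omega$, and an
optimum that is unique in $\Omega$ is unique among all $\beta\neq0$ up to
positive scaling.

\begin{theorem}\label{thm}
Assume (A1), (A2), (A4) and $h\to0$ almost surely. Suppose that either
\begin{itemize}
\item[(i)] $\hb$ satisfies (L), and some linear rule has $\PPV>\alpha$; or
\item[(ii)] $\hb$ satisfies (C), and $v(\alpha+)=v(\alpha)$.
\end{itemize}
Then, almost surely,
\begin{itemize}
\item[a)] $\TPR(\hb)\to\TPR(\beta^*)$;
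\item[b)] $\liminf\PPV(\hb)\ge\alpha$;
\item[c)] $\hb\to\beta^*$, provided $\beta^*$ is the only optimal rule in
$\Omega$.
\end{itemize}
\end{theorem}

Since $\beta^*$ is feasible, the condition in (i) excludes at most one level,
the largest PPV attained by a linear rule. \citet{osom} themselves assume strict
feasibility when they justify the use of a Lagrangian in their appendices,
although they do not list it in their theorem. The condition in (ii) excludes at
most countably many levels, because $v$ is monotone.

Uniqueness is also assumed in part (c) of the original theorem. It has to be
read as uniqueness among feasible rules, since $\TPR=1$ for all large $\beta_0$.
We do not use the further assumption made there that the optimum is well
separated.

The proof in Appendix~A shows that every limit point of $\hb/\|\hb\|$ is an
optimal rule. Appendix~B gives two variants. In the first, the Lagrangian is
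maximized over all of $\R^{p+1}$ and normalized afterwards, as in the original
algorithm. In the second, the constraint in (C) is relaxed by a vanishing
amount, and a)--c) then hold at \emph{every} attainable level.

\section{Counterexamples at exceptional levels}\label{sec:examples}

Take $p=1$, $\gamma=1$, $n_0=n_1$ and $h=n^{-1/3}$, the order of bandwidth
recommended by \citet{osom}. Choose $g\in C^1[0,1]$ with
\[
g(0)=0,\qquad g>-1\ \text{ on }[0,\tfrac13],\qquad
g(t)=-|2t-1|^{4/3}\ \text{ on }[\tfrac13,1].
\]
Choose $\epsilon>0$ so small that $1+\epsilon+\epsilon g'>0$, and set
\[
F_0(t)=t,\qquad F_1(t)=(1+\epsilon)t+\epsilon g(t)\quad(0\le t\le1),
\qquad \alpha=\frac{1+\epsilon}{2+\epsilon}.
\]
Both densities are continuous and positive on $[0,1]$. Hence all five conditions
of \citet{osom} hold, including nondegeneracy (A3) and Lipschitz continuity of
the TPR (A5). The rule $\{X<1/2\}$ is feasible, and every other feasible rule
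has $\TPR\le F_1(1/3)<F_1(1/2)$. The optimum is therefore unique and well
separated. Appendix~C verifies this and the following claims.
\begin{itemize}
\item \emph{Scenario I: $g(1/4)>0$.} Some rule has $\PPV>\alpha$, and almost
surely (C) has an exact solution for all large $n$. Nevertheless
$\limsup\TPR(\hb)\le F_1(1/3)$ almost surely, so a) and c) fail.
\item \emph{Scenario II: $g<0$ on $(0,1/3]$ and $g'(0)<0$.} There is
$\alpha'<\alpha$ such that, almost surely for large $n$, the PPV of any solution
of (C) is undefined or at most $\alpha'$. So b) fails.
\item \emph{Scenario III: $g=0$ on $[0,1/4]$ and $g<0$ on $(1/4,1/3]$.} There is
an estimator satisfying (L) with $\limsup\TPR(\hb)\le F_1(1/3)$ almost surely.
So the condition in (i) cannot be dropped.
\end{itemize}

\section{Discussion}\label{sec:discussion}

Exceptional levels arise because the PPV, unlike the FPR, is not monotone in the
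threshold. The best rule can be an isolated feasible point, which an arbitrarily
small estimation error makes infeasible. Away from such levels, consistency
needs very little. The bandwidth may tend to zero at any rate. Moreover, when
$\alpha>p_1$ the constant rules are infeasible, so (A4) can be replaced in
Theorem~\ref{thm} by the assumption that hyperplanes have probability zero. This
admits normal biomarkers, which (A4) excludes. Like the original theorem, ours
concerns global near-maximizers and does not guarantee that a local optimizer
finds one.

\clearpage
\begin{center}\Large Supplementary Material\end{center}

\section*{Appendix A (Proof of Theorem~\ref{thm})}

By the strong law of large numbers, almost surely both empirical distribution
functions converge at every point of $\mathbb{Q}^p$. By monotonicity they then
converge at every continuity point of their limits, so the empirical
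distributions converge weakly to $F_0$ and $F_1$. Fix an outcome for which this
holds and for which $h$ and the $o(1)$ terms tend to zero. From now on the data
are constants.

\begin{lemma}\label{lem}
If $b_n\to b\ne0$ and $0\le h_n\to0$ along a subsequence, then along it
\[
\hT_{h_n}(b_n)\to\TPR(b)\qquad\text{and}\qquad\TPR(b_n)\to\TPR(b).
\]
The same holds for $\FPR$, and hence for $G$.
\end{lemma}

\begin{proof}
Draw $Y_n$ uniformly from $\X_{11},\dots,\X_{1n_1}$, and let $Z$ be an
independent standard normal variable. Then
\[
\hT_{h_n}(b_n)=\pr(Y_n^Tb_n+h_nZ>0).
\]
Let $Y$ have the law of $\X$ given $D=1$. Since $Y_n\to Y$ in distribution,
Slutsky's lemma gives $Y_n^Tb_n+h_nZ\to Y^Tb$ in distribution. The limit has no
atom at zero, which proves the first claim. For the second, repeat the argument
with $Y_n=Y$ and $h_n=0$. Controls are treated in the same way.
\end{proof}

\subsection*{Every limit point is optimal}

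Let $b_n=\hb/\|\hb\|$, and suppose that $b_n\to b$ along a subsequence. Dividing
both $\hb$ and $h$ by $\|\hb\|\ge1$ changes none of the rates. So, by
Lemma~\ref{lem}, the smoothed, unsmoothed and population rates of $\hb$ all
converge to the population rates of $b$. The lemma also applies to each fixed
$\beta\in\Omega$. We claim that
\begin{equation}\label{eq:claim}
G(b)\ge0\qquad\text{and}\qquad\TPR(b)\ge v(\alpha).
\end{equation}

\emph{Case (i).} Since $\hP_0(\hb)\to\alpha$, the empirical version of
\eqref{eq:G} gives $\hG_0(\hb)\to0$, so $G(b)=0$. Pass to a further subsequence
on which $\hat\lambda/(1+\hat\lambda)\to\kappa\in[0,1]$. Divide the inequality
in (L) by $1+\hat\lambda$ and take limits:
\[
(1-\kappa)\TPR(b)\ge(1-\kappa)\TPR(\beta)+\kappa G(\beta)
\qquad\text{for every }\beta\in\Omega.
\]
Some $\beta$ has $G(\beta)>0$, so $\kappa\ne1$. Taking $\beta=\beta^*$, for
which $G(\beta^*)\ge0$, gives \eqref{eq:claim}.

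\emph{Case (ii).} Since $\hG_h(\hb)\ge0$, we have $G(b)\ge0$. If
$\beta\in\Omega$ has $\PPV(\beta)>\alpha$, then $\hG_h(\beta)\to G(\beta)>0$.
So $\beta$ is eventually a competitor in (C), and $\TPR(b)\ge\TPR(\beta)$.
Taking the supremum over such $\beta$ gives $\TPR(b)\ge v(\alpha+)=v(\alpha)$.

Because $v(\alpha)>0$, \eqref{eq:claim} says that $b$ is feasible and optimal.

\subsection*{Proof of Theorem~\ref{thm}(a)--(c)}

The unit sphere is compact, so every subsequence has a further subsequence along
which $b_n$ converges, necessarily to an optimal rule $b$. It suffices to check
each conclusion along this further subsequence.
\begin{itemize}
\item[a)] We have $\TPR(\hb)\to\TPR(b)=\TPR(\beta^*)$.
\item[b)] Since $\TPR(b)>0$, the denominator of $\PPV(\hb)$ has a positive
limit. Hence $\PPV(\hb)\to\PPV(b)\ge\alpha$.
\item[c)] Uniqueness gives $b=\beta^*/\|\beta^*\|$. The map
$\beta\mapsto\beta/\|\beta_1\|$ is continuous at $b$, and it sends $b_n$ to
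$\hb$ and $b$ to $\beta^*$. Hence $\hb\to\beta^*$. \qed
\end{itemize}

\section*{Appendix B (Two variants of the estimator)}

In this appendix and the next, $\E$ denotes expectation over $Z$ alone.

\subsection*{Normalizing after optimization}

Appendix~A uses $\hb\in\Omega$ only to obtain $h/\|\hb\|\to0$ and to rescale in
c). It therefore applies equally under the normalization $\|\beta\|=1$. In case
(i), $\Omega$ may even be replaced by $\R^{p+1}$ in (L), with c) read as
$\hb/\|\hb\|\to\beta^*/\|\beta^*\|$, because $h/\|\hb\|\to0$ is then automatic.

To see this, suppose otherwise. Along some subsequence,
$(\hb,h)/\|(\hb,h)\|\to(u_0,u_1,s)$ with $s>0$, and
$\hat\lambda/(1+\hat\lambda)\to\kappa$. Put $\ell=(1-\kappa)\TPR+\kappa G$. The
proof of Lemma~\ref{lem}, with $h_n\to s$, turns the inequality in (L) into
$\E\,\ell(u_0+sZ,u_1)\ge\sup\ell$. This is impossible: strict feasibility gives
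$\sup\ell>0$, whereas $\ell(t,u_1)\to0$ as $t\to-\infty$.

\subsection*{Relaxing the constraint}

Relaxing an empirical constraint so that it retains the optimum is a familiar
device; see \citet[Theorem~3]{scott}. Let $m=\min(n_0,n_1)$ and
$\delta_n=h^{1/2}+m^{-1/3}$, and replace both occurrences of $\hG_h\ge0$ in (C)
by $\hG_h\ge-\delta_n$. We show that a)--c) then hold without the condition
$v(\alpha+)=v(\alpha)$.

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that the
empirical distribution function $\hat F_k$ of $k$ i.i.d.\ real observations from
$F$ satisfies $\pr(\sup|\hat F_k-F|>x)\le2e^{-2kx^2}$. Take
$x=(\log k/k)^{1/2}$ and apply the Borel--Cantelli lemma to each sample. Since
$\hG_h(\beta)=\E\,\hG_0(\beta_0+hZ,\beta_1)$, for each fixed unit vector
$\beta_1$ we obtain
\begin{equation}\label{eq:dkw}
\sup_{\beta_0}\big|\hG_h(\beta_0,\beta_1)-\E\,G(\beta_0+hZ,\beta_1)\big|
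=O\big(\sqrt{\log m/m}\big)\quad\text{almost surely.}
\end{equation}
By (A4), $G$ is Lipschitz in $\beta_0$. Hence
$\hG_h(\beta^*)\ge-O(h+\sqrt{\log m/m})\ge-\delta_n$ for large $n$, so $\beta^*$
itself is eventually a competitor. As $\delta_n\to0$, every limit point
satisfies \eqref{eq:claim}, and the rest of Appendix~A is unchanged.

\section*{Appendix C (Verification of the counterexamples)}

Extend $g$ by $0$ to the left of $0$ and by $-1$ to the right of $1$, and put
$a=\epsilon/(2+\epsilon)$. The set $\Omega$ consists of the rules $\{X<t\}$,
with $\beta=(t,-1)$, and $\{X>t\}$, with $\beta=(-t,1)$. Direct calculation
gives
\[
G(t,-1)=a\,g(t),\qquad G(-t,1)=-a\{1+g(t)\}.
\]
No rule $\{X>t\}$ is feasible, since $G<0$ for $t<1$ and $\TPR=0$ for $t\ge1$.
The rule $\{X<t\}$ is feasible for $t=1/2$, and otherwise only if $t<1/3$. Thus
$\beta^*=(1/2,-1)$, and every other rule with $G\ge0$ has $\TPR\le F_1(1/3)$.

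Let $J=\{(t,-1):|t-1/2|\le1/12\}$. For these $t$, the point $t+hZ$ lies in
$[1/3,1]$ unless $|Z|>1/(12h)$. The function $u\mapsto\E|u+2hZ|^{4/3}$ is even
and convex, so it is smallest at $u=0$. Therefore, uniformly on $J$,
\[
\E\,g(t+hZ)=-\E|2t-1+2hZ|^{4/3}+o(h^{4/3})
\le-(2h)^{4/3}\,\E|Z|^{4/3}+o(h^{4/3}).
\]
Now $h^{4/3}=n^{-4/9}$ dominates the error in \eqref{eq:dkw}. So there is $c>0$
such that, almost surely,
\begin{equation}\label{eq:J}
\sup_{\beta\in J}\hG_h(\beta)\le-c\,n^{-4/9}\qquad\text{for all large }n.
\end{equation}

\emph{Scenario I.} The rule $(1/4,-1)$ eventually satisfies $\hG_h>0$. The
supremum in (C) is then attained, because $\hT_h\to0$ as $\beta_0\to-\infty$ and
$\hG_h\to-a$ as $\beta_0\to\infty$. By \eqref{eq:J}, eventually $\hb\notin J$,
so no limit point $b$ of $\hb/\|\hb\|$ is a positive multiple of $\beta^*$.
Lemma~\ref{lem} gives $G(b)\ge0$. Hence $\TPR(b)\le F_1(1/3)$ for every limit
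point, which proves the claim.

\emph{Scenario II.} For the rules $\{X<t\}$ and $\{X>t\}$ with $0<t<1$, the
ratio $\TPR/\FPR$ equals
\[
1+\epsilon+\epsilon\,\frac{g(t)}{t}\qquad\text{and}\qquad
1+\epsilon-\epsilon\,\frac{1+g(t)}{1-t},
\]
respectively. Both expressions extend continuously to $[0,1]$. Since $g'(0)<0$
and $g'(1)<0$, the extensions are smaller than $1+\epsilon$ except at $\beta^*$.
Thresholds outside $[0,1]$ give no further rules. By compactness, the PPV on
$\Omega\setminus J$ is at most some $\alpha'<\alpha$ wherever it is defined. By
\eqref{eq:J}, solutions of (C) eventually lie outside $J$.

\emph{Scenario III.} Take $\hat\lambda=n^{0.47}$, noting that $4/9<0.47<1/2$,
and write $L_n=\hT_h+\hat\lambda\hG_h$. Since $g$ vanishes near $1/8$,
\eqref{eq:dkw} and the normal tail bound give $L_n(1/8,-1)\to F_1(1/8)>0$. As
$\beta_0\to-\infty$ and $\beta_0\to\infty$, $L_n$ tends to $0$ and to
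$1-a\hat\lambda$ respectively. So for large $n$ it has a maximizer $\hb$, and
$L_n(\hb)>0$.

Here $G\le0$ everywhere, so \eqref{eq:dkw} gives
$\hat\lambda\sup_\Omega\hG_h\le o(1)$. It follows that
$\hT_h(\hb)\ge F_1(1/8)-o(1)$. Also $\hG_h(\hb)\ge-1/\hat\lambda$, since
$L_n(\hb)>0$. By Lemma~\ref{lem}, every limit point $b$ has $\TPR(b)>0$ and
$G(b)=0$. Hence $\hP_0(\hb)\to\alpha$, and (L) holds. Finally, \eqref{eq:J}
gives $\sup_JL_n\le1-c\,n^{0.47-4/9}\to-\infty$. So eventually $\hb\notin J$,
and we conclude as in Scenario~I.

\end{document}
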